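# Orthogonal Coupling Dynamics Can Miss the Optimal Map from a Standard Normal Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Coupling Dynamics (OCD) lowers the transport cost of two random vectors while keeping their laws fixed. For the quadratic cost and independent initial samples, it finds the optimal coupling of Gaussians with commuting covariances, and it fails when the optimal cross-correlation is not symmetric. This obstruction never occurs for a standard normal source. We show that OCD can fail there nonetheless. For every $\delta>0$ we construct a smooth target, in high dimension, for which the mean-square error relative to the optimal map never falls below $1-\delta$ times its initial value. This is the worst possible behaviour, since the error cannot increase. In the plane, OCD stays suboptimal for certain strongly log-concave targets arbitrarily close to the standard normal. The results hold for every *entropy solution*. We prove that such solutions exist globally, and that they include all solutions with time-integrable Fisher information and all vanishing-noise limits of projected Langevin dynamics.

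## 1. Introduction

### 1.1 Background

Sadr, Mohajerin Esfahani and Gorji [1] proposed to compute the quadratic optimal transport between $\mu$ and $\nu$ by drawing independent samples $X_0\sim\mu$, $Y_0\sim\nu$ and solving
$$\dot X_t=Y_t-\mathbb E[Y_t|X_t],\qquad \dot Y_t=X_t-\mathbb E[X_t|Y_t].\tag{1}$$
They call this Orthogonal Coupling Dynamics. For $\mu=e^{-U}$ and $\nu=e^{-V}$, it is the case $\varepsilon=0$ of the projected Langevin dynamics of Conforti, Lacker and Pal [2],
$$\begin{aligned}dX_t&=\big(Y_t-\mathbb E[Y_t|X_t]-\varepsilon\nabla U(X_t)\big)dt+\sqrt{2\varepsilon}\,dW_t,\\ dY_t&=\big(X_t-\mathbb E[X_t|Y_t]-\varepsilon\nabla V(Y_t)\big)dt+\sqrt{2\varepsilon}\,dB_t.\end{aligned}\tag{2}$$
For fixed $\varepsilon>0$ and suitable marginals, (2) converges to the entropic optimal coupling [2]; see [3] for arbitrary initial laws on tori. For $\varepsilon=0$, well-posedness is part of Open Problem 1 in [2], and [1] asks for which marginals (1) recovers the optimal map.

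Gaussians with commuting covariances are one such class [1, §4]. We know of two obstructions in the literature. First, every invertible Monge coupling is stationary [1, 2], which says nothing about the independent initial condition. Second, from that initial condition the cross-correlation stays symmetric, whereas the optimal one need not be [1].

Neither obstruction applies to a standard normal source. If $T=\nabla\varphi$ is the optimal map, Gaussian integration by parts gives $\mathbb E[X\otimes T(X)]=\int\nabla^2\varphi\,d\mu$. This matrix is symmetric positive semi-definite for every target. The source covariance also commutes with every matrix. Moreover, this is the source used in the softmax and distribution-learning experiments of [1]. It is thus the natural setting in which to extend the Gaussian theorem, and we show that the extension is false.

Negative results are known for other flows. Lavenant and Santambrogio [4] showed that the Fokker–Planck flow map need not be optimal. Hertrich, Chambolle and Delon [5] studied affine equivariance and suboptimal fixed points of rectified flow. For (1), the difficulty is that no non-Gaussian solution from the independent coupling is available to compute with. We instead estimate all solutions at once through their mutual information.

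### 1.2 Main Contributions

Throughout, the cost is quadratic and the initial coupling is independent.

1. **Entropy Solutions.** We use the growth rate of mutual information to define a class of solutions. It is nonempty for smooth positive marginals with finite second moments and Fisher information (Proposition 2.2).
2. **Sharp Lower Bound on the Map Error.** The mean-square error relative to the optimal map never increases (Proposition 2.3). For a standard normal source and a suitable high-dimensional target, it decreases by an arbitrarily small fraction (Theorem 2.4).
3. **Failure near the Gaussian Setting.**
   - *Standard normal source.* In the plane, there are strongly log-concave targets arbitrarily close to the source for which the cost stays bounded away from the optimum (Theorem 4.1).
   - *Equal covariances.* For anisotropic planar strongly log-concave marginals with the same covariance, the ratio to the optimal cost can be arbitrarily large (Corollary 4.4).

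### 1.3 Notation and Setup

We write $\gamma_n=\mathcal N(0,I_n)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random vector. Relative entropy is $H(\cdot|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. A probability measure $\mu=e^{-U}$ is *regular* if $U$ is smooth and $|x|,|\nabla U|\in L^2(\mu)$.

For regular $\mu,\nu$, let $T$ be the optimal map, which is the gradient of a convex function [6]. For a coupling $p\in\Pi(\mu,\nu)$ put
$$\mathcal C(p)=\tfrac12\mathbb E_p|X-Y|^2,\qquad \mathcal D(p)=\mathbb E_p|Y-T(X)|^2,$$
and let $\mathcal C^{\rm opt}=\min\mathcal C$. From now on time is carried by the law $p_t$, and subscripts on $X,Y$ denote coordinates.

## 2. Orthogonal Coupling and Mutual Information

### 2.1 Entropy Solutions

Along a sufficiently regular solution of (1), the mutual information of $X$ and $Y$ equals
$$\mathcal E(t):=\int_0^t\mathbb E_{p_s}\big[Y\cdot\nabla U(X)+X\cdot\nabla V(Y)\big]ds\tag{3}$$
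(Lemma 3.1). We turn this identity into an admissibility inequality. Conditional expectations are not weakly continuous, so we allow them extra randomness, in the spirit of DiPerna's measure-valued solutions [7].

**Definition 2.1.** Let $\mu,\nu$ be regular. A weakly continuous curve $(p_t)_{t\ge0}$ in $\Pi(\mu,\nu)$ with $p_0=\mu\otimes\nu$ is an *entropy solution* if it extends, measurably in $t$, to laws of quadruples $(X,Y,M,N)$ with the following properties. Here $\mathcal F$ is generated by $(X,M)$ and $\mathcal G$ by $(Y,N)$.

1. For a.e. $t$, $M=\mathbb E[Y|\mathcal F]$ and $N=\mathbb E[X|\mathcal G]$.
2. For $\phi\in C_c^\infty(\mathbb R^{2n})$, the function $t\mapsto\mathbb E\phi(X,Y)$ is locally absolutely continuous, and
$$\tfrac{d}{dt}\mathbb E\phi=\mathbb E\big[\nabla_x\phi\cdot(Y-M)+\nabla_y\phi\cdot(X-N)\big].\tag{4}$$
3. For a.e. $t$, $I(\mathcal F;Y)\le\mathcal E(t)$ and $I(X;\mathcal G)\le\mathcal E(t)$.

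By truncation, (4) extends to smooth $\phi$ whose gradient grows linearly, or polynomially if the marginals have all moments. The definition is invariant under applying one invertible matrix to $X,Y,M,N$.

### 2.2 General Structural Properties

The following results are proved in Section 3. The first shows that the class is nonempty and contains the natural candidates.

**Proposition 2.2.** *Let $\mu,\nu$ be regular, and start all curves from $\mu\otimes\nu$.*

*(a) If the laws of a solution of (1) have Fisher information locally integrable on $[0,\infty)$, they form an entropy solution.*

*(b) Let $p^l_t\in\Pi(\mu,\nu)$ be laws of solutions of (2) with $\varepsilon_l\to0$. Then a subsequence converges weakly, for every $t$, to an entropy solution.*

*(c) An entropy solution exists.*

**Proposition 2.3.** *Along every entropy solution, $\mathcal C(p_t)$ and $\mathcal D(p_t)$ are nonincreasing.*

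The statement for $\mathcal C$ is the descent property of [1]. The statement for $\mathcal D$ is akin to the concordance monotonicity of the one-dimensional collision dynamics in [8].

### 2.3 Sharp Lower Bound for a Standard Normal Source

The bound $\mathcal D(p_t)\le\mathcal D(p_0)$ cannot be improved by any dimension-free factor, at any time.

**Theorem 2.4.** *For every $\delta>0$ there are a dimension $n$ and a centered, regular, sub-Gaussian target $\nu$ on $\mathbb R^n$ such that, for $\mu=\gamma_n$, every entropy solution satisfies*
$$(1-\delta)\,\mathcal D(p_0)\le\mathcal D(p_t)\le\mathcal D(p_0)\qquad\text{for all }t\ge0.$$
*Along the leading principal axis of $\nu$, the correlation of $X$ and $Y$ is at least $1-\delta$ under $p_t$ for all $t\ge1$. Under the optimal coupling it is at most $\delta$ in absolute value.*

**Remark 2.5.** In [1], a map is learned from the final pairs by least squares, which estimates $\mathbb E[Y|X]$. The lower bound says $\mathbb E[Y\cdot T(X)]\le\delta\|Y\|^2$. Hence $\|\mathbb E[Y|X]-T(X)\|^2\ge(1-2\delta)\|Y\|^2$, while the zero map has squared error $\|Y\|^2$.

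The target is a variant of Neal's funnel [9]. One long coordinate determines which of several $d$-dimensional blocks is active. OCD matches the long coordinate first and cannot undo this choice. It does so before the source blocks have learned which target block is active. The optimal map instead selects the active block from the norms of the source blocks.

## 3. Technical Results

### 3.1 Review of Entropy Inequalities

We use the following published facts.

- **(F1) Variational bound.** $H(\alpha|\beta)\ge\int f\,d\alpha-\log\int e^f d\beta$.
- **(F2) Gaussian rate-distortion bound** [10, Ch. 10]. If $Z\sim\gamma_1$, then $\|Z-\mathbb E[Z|\mathcal F]\|^2\ge e^{-2I(\mathcal F;Z)}$.
- **(F3) Talagrand's inequality** [11]. $W_2^2(\alpha,\gamma_n)\le2H(\alpha|\gamma_n)$.
- **(F4) Chain rule** [12, Ch. 10]. Let $\rho_t$ be a weakly continuous curve of probability measures with finite second moments, solving $\partial_t\rho+\nabla\cdot(w\rho)=0$. If $w$ and $\nabla\log\rho$ lie in $L^2(\rho_tdt)$, then $\int\rho_t\log\rho_t$ is absolutely continuous with derivative $\int w\cdot\nabla\rho_t$.
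- **(F5) Fisher information** [13, §7.4]. Let a curve of probability measures with bounded second moments and finite initial entropy solve $\partial_t\rho+\nabla\cdot(b\rho)=\varepsilon\Delta\rho$ on a bounded time interval. If $\varepsilon>0$ and $b\in L^2(\rho_tdt)$, then $\nabla\log\rho\in L^2(\rho_tdt)$.
- **(F6) Existence with noise** [2, Theorem 1.1]. Let $\mu,\nu$ be regular and sub-Gaussian. Suppose $\nabla^2U,\nabla^2V$ are bounded below, $U,V$ are integrable, and $\nabla U,\nabla V$ have all moments. Then for $\varepsilon>0$, (2) has a weak solution from $\mu\otimes\nu$, and its laws stay in $\Pi(\mu,\nu)$.

### 3.2 Proofs of the Structural Properties

**Lemma 3.1.** *Let $p_t\in\Pi(\mu,\nu)$ be the laws of a solution of (2) from $\mu\otimes\nu$, with regular marginals and $\varepsilon\ge0$. If $\varepsilon=0$, assume locally integrable Fisher information. Then $I(X;Y)\le\mathcal E(t)$, with equality if $\varepsilon=0$.*

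*Proof.* Let $S=\nabla\log p_t$, which is square integrable by (F5) or by assumption. Let $G=(\nabla U,\nabla V)$, and let $v$ be the velocity in (1). The curve solves the continuity equation with velocity $v-\varepsilon(G+S)$. Integrating $\nabla p_t$ in one variable gives
$$\mathbb E[S_x|X]=-\nabla U(X),\qquad \mathbb E[S_x|Y]=0,$$
and likewise for $S_y$. Therefore $\mathbb E[v\cdot S]=\mathcal E'(t)$ and $\mathbb E[(G+S)\cdot G]=0$. Since the marginals are fixed, (F4) yields
$$\tfrac d{dt}I(X;Y)=\mathcal E'(t)-\varepsilon\|G+S\|^2.\qquad\square$$

*Proof of Proposition 2.2.* Part (a) is Lemma 3.1 with $M=\mathbb E[Y|X]$ and $N=\mathbb E[X|Y]$.

For (c), fix a smooth compactly supported cutoff $\chi$ equal to one near the origin. Let $\mu_l=e^{-U_l}$ be the normalization of $\chi(\cdot/l)^2\mu+\gamma_n/l$, and define $\nu_l$ likewise. These potentials are quadratic outside a ball, so (F6) provides laws $p_t^l\in\Pi(\mu_l,\nu_l)$ with $\varepsilon_l=1/l$. The marginals converge in $W_2$, and the gradients of their potentials converge locally uniformly. Their Fisher informations are bounded, by convexity. For (b), take $\mu_l=\mu$, $\nu_l=\nu$ and the given laws. The rest of the proof is common to both parts.

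Let $P_t^l$ be the law of $(X,Y,\mathbb E[Y|X],\mathbb E[X|Y])$ under $p_t^l$. Its second moments are uniformly bounded. For each $\phi\in C_c^\infty$, the functions $t\mapsto\int\phi\,dp_t^l$ are uniformly Lipschitz. Along a subsequence, therefore, $p_t^l\to p_t$ for all $t$, and $e^{-t}dt\,P_t^l\to e^{-t}dt\,P_t$ weakly.

The noise contributes $O(\varepsilon_l)$ to (4). By uniform integrability, the integrated form of (4) passes to the limit. So do the identities $\int e^{-t}\mathbb E[(Y-M)f(t,X,M)]dt=0$ for bounded continuous $f$, and their analogues for $N$. This proves properties 1 and 2.

The variables $|X|^2+|Y|^2$ are uniformly integrable, and $\nabla U_l(X),\nabla V_l(Y)$ are bounded in $L^2$. Hence $\mathcal E_l\to\mathcal E$ locally uniformly. For a bounded interval $J$, the quantity $\int_JI(X,M;Y)dt$ is the relative entropy of
$$\mathbf 1_Jdt\,P_t^l(dx,dm,dy)\quad\text{with respect to}\quad\mathbf 1_Jdt\,P_t^l(dx,dm)\,\nu_l(dy).$$
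By Lemma 3.1 it is at most $\int_J\mathcal E_l$. Joint lower semicontinuity of relative entropy gives $\int_JI(\mathcal F;Y)\le\int_J\mathcal E$ in the limit, and similarly for $\mathcal G$. As $J$ is arbitrary, property 3 follows. $\square$

*Proof of Proposition 2.3.* Let $S:\mathbb R^n\to\mathbb R^n$ be smooth, Lipschitz and monotone. By (4) and property 1,
$$\tfrac d{dt}\mathbb E[Y\cdot S(X)]=\mathbb E\big[(Y-M)\cdot DS(X)(Y-M)\big]+\mathbb E\big[(S(X)-S(N))\cdot(X-N)\big]\ge0.$$
Taking $S(x)=x$ treats $\mathcal C$. For $\mathcal D$, approximate $T$ in $L^2(\mu)$ by mollified gradients of Moreau envelopes of its convex potential. $\square$

### 3.3 Proof of Theorem 2.4

**The target.** Let $\Phi$ be the standard normal distribution function. Define $\sigma:\mathbb R\to(0,1)^K$ by
$$\sigma_k(z)\propto\exp\big(-\beta(K\Phi(z)-k+\tfrac12)^2\big),\qquad|\sigma(z)|=1.$$
This map is smooth, Lipschitz and injective, and its components are bounded away from zero. As $\beta\to\infty$, $|\int\sigma\,d\gamma_1|^2\to1/K$. Fix $K\ge2$ and $\beta>0$ so that $|\int\sigma\,d\gamma_1|^2\le\delta/2$.

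For large $d$, put $a=d^{2/5}$ and $n=1+Kd$. Take independent $Z_0\sim\gamma_1$ and $Z_1,\dots,Z_K\sim\gamma_d$, and let $\nu$ be the law of
$$Y=\big(aZ_0,\ \sigma_1(Z_0)Z_1,\ \dots,\ \sigma_K(Z_0)Z_K\big).$$
We regard $Z$ as a function of $Y$. We split $X,M,N$ into the same blocks, and let $X',Y',M',N'$ denote the last $K$ blocks together. The covariance of $\nu$ is diagonal, its leading axis is coordinate $0$, and $\|Y\|^2=a^2+d$. Moreover,
$$\nabla_{y_k}V=\sigma_k^{-2}Y_k,\qquad\partial_{y_0}V=\frac1a\Big(Z_0-\sum_k\frac{\sigma_k'}{\sigma_k}(|Z_k|^2-d)\Big).$$
Here and below, $\sigma_k$ without an argument is evaluated at $Z_0$. Thus $\nu$ is regular and $\|\partial_{y_0}V\|=O(\sqrt d/a)$.

**Step 1: OCD matches $X_0$ with $Z_0$.** Fix $\Theta>0$ and consider $0\le t\le\Theta/a$. Constants depend only on $\sigma$ and $\Theta$. Put $\omega_k=1+\sigma_k^{-2}$ and
$$j=\mathbb E[X_0Z_0],\qquad h=\sum_k\mathbb E[\omega_kX_k\cdot Y_k],\qquad\bar h=d\sum_k\mathbb E[\omega_k^2\sigma_k^2].$$
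By (3),
$$\mathcal E'=aj+h+O(\sqrt d/a).\tag{5}$$
By (4),
$$\dot h=\sum_k\mathbb E\Big[\omega_kY_k\cdot(Y_k-M_k)+\omega_kX_k\cdot(X_k-N_k)+a^{-1}\omega_k'\,(X_k\cdot Y_k)(X_0-N_0)\Big].$$
We have $\omega_k(\sigma_k^2+1)=\omega_k^2\sigma_k^2$, $\||X_k|^2-d\|=\sqrt{2d}$, and $\sqrt d\le d/a$. Hence Cauchy–Schwarz gives
$$|\dot h-\bar h|\le C\big(d/a+\sqrt d\,\|M'\|+\sqrt d\,\|N'\|\big).\tag{6}$$

The trivial bounds $\|M'\|,\|N'\|\le C\sqrt d$ give $|h|\le Cdt$. Then (5) gives $\mathcal E\le Cd/a^2$. Both $X'$ and $Y'$ have moment generating function at most $e^{|\cdot|^2/2}$. Applying (F1) conditionally, with the test functions $y\mapsto M'\cdot y'$ and $x\mapsto N'\cdot x'$, gives $\|M'\|^2,\|N'\|^2\le2\mathcal E$. Returning to (6), we obtain
$$h=\bar ht+O(d/a^2).$$
Since $d/a^3=d^{-1/5}$, it follows that
$$I(\mathcal F;Y)\le u+\tfrac12\bar ht^2+Cd^{-1/5},\qquad u(t):=a\int_0^tj.\tag{7}$$

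The term $\frac12\bar ht^2$ is large, but essentially none of it is information about $Z_0$. To see this, apply (F1) given $(\mathcal F,Z_0)$, relative to the Gaussian law of $Y'$ given $Z_0$. With the test function $t\sum_k\omega_kX_k\cdot y_k$, we get
$$I(\mathcal F;Y'|Z_0)\ge th-\frac{t^2}2\sum_k\mathbb E\big[\omega_k^2\sigma_k^2|X_k|^2\big]\ge\tfrac12\bar ht^2-Cd^{-1/5}.$$
Subtracting this from (7), the chain rule for mutual information yields
$$I(\mathcal F;Z_0)\le u+Cd^{-1/5}.$$

By (4), $\dot j\ge a\|Z_0-\mathbb E[Z_0|\mathcal F]\|^2$ for a.e. $t\geq 0$. In particular $j$ is nonnegative and nondecreasing. On $[0,\Theta/a]$, (F2) gives
$$\dot j\ge c_d\,ae^{-2u},\qquad\text{where }c_d\to1\text{ as }d\to\infty.$$
Multiplying by $2j$ and integrating gives $j^2\ge c_d(1-e^{-2u})$. Integrating directly gives $1\ge j\ge c_d\Theta e^{-2u}$ at $t=\Theta/a$. Consequently,
$$j(t)^2\ge c_d-1/\Theta\qquad\text{for all }t\ge\Theta/a.\tag{8}$$

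**Step 2: the optimal map asymptotically ignores $X_0$ in choosing $Z_0$.** Let $\xi_k=(|X_k|^2-d)/\sqrt{2d}$. For any coupling, polarization of $X_k\cdot Z_k$ gives
$$\mathbb E[X\cdot Y]=d\sum_k\mathbb E\sigma_k+\sqrt{d/2}\;\mathbb E[\xi\cdot\sigma(Z_0)]+a\,\mathbb E[X_0Z_0]-\tfrac12\sum_k\mathbb E\big[\sigma_k|X_k-Z_k|^2\big].$$
Let $m_d$ be the maximum of $\mathbb E[\xi\cdot\sigma(Z_0)]$ over couplings of the laws of $\xi$ and $Z_0$.

To build a competitor, draw $Z_0$ given $\xi$ so as to attain $m_d$. Then set $Z_k=R_kX_k/|X_k|$, with fresh independent $\chi_d$-distributed radii $R_k$. The directions $X_k/|X_k|$ are independent of $\xi$, so $Z$ is standard normal. Also $\|X_k-Z_k\|^2=2\operatorname{Var}(R_k)\le2$.

Write $\hat Z$ for the $Z$-coordinates of $T(X)$. Comparison with the competitor shows
$$\mathbb E[\xi\cdot\sigma(\hat Z_0)]\ge m_d-(2a+K)\sqrt{2/d}=m_d-o(1).$$
The law of $\xi$ tends to $\gamma_K$ in $W_2$. In any weak limit of $(X_0,\xi,\hat Z_0)$, the pair $(\xi,\sigma(\hat Z_0))$ is therefore an optimal coupling with source $\gamma_K$. By Brenier's theorem and injectivity of $\sigma$, the variable $\hat Z_0$ is then a function of $\xi$, hence independent of $X_0$. Thus, as $d\to\infty$,
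$$\mathbb E[X_0\hat Z_0]\to0,\qquad\mathbb E[\sigma(X_0)\cdot\sigma(\hat Z_0)]\to\Big|\int\sigma\,d\gamma_1\Big|^2\le\frac\delta2.\tag{9}$$

**Step 3: the two outputs are almost orthogonal.** Under $p_t$, use $Z_k\cdot\hat Z_k\le\frac12(|Z_k|^2+|\hat Z_k|^2)$ to obtain
$$\begin{aligned}\mathbb E[Y\cdot T(X)]&\le a^2+K\sqrt{2d}+d\,\mathbb E[\sigma(Z_0)\cdot\sigma(\hat Z_0)]\\&\le a^2+K\sqrt{2d}+d\Big(\mathbb E[\sigma(X_0)\cdot\sigma(\hat Z_0)]+\operatorname{Lip}(\sigma)\sqrt{2(1-j)}\Big).\end{aligned}$$
Choose $\Theta$ large and then $d$ large, with $\Theta/a\le1$. By (8), (9) and $a^2=o(d)$, we get $\mathbb E[Y\cdot T(X)]\le\delta\|Y\|^2$ for all $t\ge\Theta/a$. Since $\mathcal D(p_0)=2\|Y\|^2$, this is the lower bound at those times. Proposition 2.3 extends it to earlier times and gives the upper bound. The correlation claims follow from (8) and (9). $\square$

## 4. Characterization near the Gaussian Setting

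Neither high dimension nor a strongly non-Gaussian target is needed for OCD to be suboptimal. Fix any $g\in C_c^\infty(\mathbb R^2)$ that is $\gamma_2$-orthogonal to polynomials of degree at most two and satisfies $\int y_1^2y_2\,g\,d\gamma_2=1$. Put $\eta_\epsilon=(1+\epsilon g)\gamma_2$, and let $\nu_{\tau,\epsilon}$ be its image under $\operatorname{diag}(1,\tau)$. For small $\epsilon$ this target is strongly log-concave, with covariance $\operatorname{diag}(1,\tau^2)$.

**Theorem 4.1.** *There is a finite set $F\subset[1,2]$, independent of $g$, with the following property. For every $\tau\in[1,2]\setminus F$ there are $c,\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every entropy solution for $(\gamma_2,\nu_{\tau,\epsilon})$ satisfies*
$$\mathcal C(p_t)\ge\mathcal C^{\rm opt}+c\,\epsilon^2\qquad\text{for all }t\ge0.$$

In particular, all $\tau>1$ sufficiently close to $1$ are allowed. The Hessian of $V$ can thus be made uniformly as close to the identity as we wish.

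Write $x=X$, $y=(Y_1,Y_2/\tau)$, $(\lambda_1,\lambda_2)=(1,\tau)$ and $\kappa_i=\lambda_i+1/\lambda_i$. The Gaussian solution of [1] has correlations $r_i=\tanh(\kappa_it)$. We abbreviate $r=r_1$, $\varrho=r_2$ and $\kappa=\kappa_2$. We track the cubic moments
$$z=\big(\mathbb E[x_1^2y_2],\ \mathbb E[x_1x_2y_1],\ \mathbb E[x_2y_1^2],\ \mathbb E[x_1y_1y_2]\big).$$
They will be shown to solve, up to small errors, the linear system
$$\begin{aligned}
\dot z_1&=2A-\tau^{-1}(\varrho z_1+r^2z_3-\epsilon r^2\varrho),\\
\dot z_2&=z_3-3rz_2-r\varrho z_4+\epsilon r^2\varrho+\tau A,\\
\dot z_3&=2B+\tau(\epsilon-\varrho z_3-r^2z_1),\\
\dot z_4&=\epsilon(1+r^2)+z_1-3rz_4-r\varrho z_2+\tau^{-1}B,
\end{aligned}\tag{10}$$
where $A=z_4-rz_1-\varrho z_2$ and $B=z_2-rz_3-\varrho z_4+\epsilon r\varrho$. Let $\bar z$ solve (10) with $\epsilon=1$ and $\bar z(0)=0$.

**Lemma 4.2.** *The forward propagator of (10) is bounded uniformly in time and in $\tau\ge1$. The limit $\ell(\tau)=\lim_{t\to\infty}\bar z(t)$ exists and is analytic near $[1,\infty)$. It satisfies $\ell_1+2\ell_2=1$ and $|\ell_1|\le C\tau^{-2}$.*

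*Proof.* Substitute $z^0=(0,r\varrho/2,\varrho,r/2)$ into (10) with $\epsilon=1$. The right side minus the left side is
$$f=(1-\varrho^2)\big(r,\ -r/(2\tau),\ -1/\tau,\ r^2/2\big).$$
Since $r\le2t$ and $1-\varrho^2\le4e^{-2\tau t}$, we have $\int_0^\infty|f|\le C\tau^{-2}$.

The difference $u=\bar z-z^0$ starts at zero and solves the homogeneous system forced by $f$. Define $\theta=Q(r)u$ by
$$\theta_1=u_1,\quad\theta_2=u_4-ru_1-u_2,\quad\theta_3=u_3-2u_2,\quad\theta_4=-u_3-r^2u_1-2\theta_2.$$
Both $Q$ and its inverse are polynomial in $r$. With $r=\varrho=1$ frozen, the homogeneous system becomes $\dot\theta=L\theta$, namely
$$\begin{aligned}\dot\theta_1&=(2+2/\tau)\theta_2+\theta_4/\tau,&\dot\theta_2&=-(2+\kappa)\theta_2+\theta_4,\\\dot\theta_3&=-4\theta_3+\tau\theta_4,&\dot\theta_4&=-(4+\kappa)\theta_4.\end{aligned}$$
Because $\tau\le\kappa$, the matrices $e^{tL}$ are uniformly bounded. They converge to a projection onto the first axis.

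At $\varrho=1$, the terms carrying a factor $\tau$ contribute $\tau(0,-\theta_2,\theta_4,-\theta_4)$ to $\dot\theta$, whatever the value of $r$. Also $\dot r=O(1-r)$. Therefore the full system reads
$$\dot\theta=(L+R(t))\theta+Q(r)f,\qquad|R(t)|\le C\big(1-r+\tau(1-\varrho)\big).$$
The integral of $|R|$ is uniformly bounded. Duhamel's formula and Gronwall's inequality bound the propagator and give $|u|\le C\tau^{-2}$.

Now let $\tau$ range over a small complex disc about a point of $[1,\infty)$, with $\operatorname{Re}\kappa\ge1$. The coefficients are holomorphic, and $R$ and $f$ are $O(e^{-2t})$ uniformly on the disc. By Duhamel's formula, $\theta(t)$ converges uniformly to a holomorphic limit on the first axis. At $r=1$ we have $u_1+2u_2=-2\theta_2-\theta_3-\theta_4$, so this combination tends to zero. Since $z_1^0+2z^0_2\to1$, the lemma follows. $\square$

**Lemma 4.3.** *Fix $\tau\in[1,2]$ and put $t_*=\frac13\log(1/\epsilon)$. As $\epsilon\downarrow0$,*
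$$z(t)=\epsilon\,\ell(\tau)+o(\epsilon),$$
*uniformly over $t\ge t_*$ and over entropy solutions for $(\gamma_2,\nu_{\tau,\epsilon})$.*

*Proof.* **Step 1: relative entropy.** We follow Dafermos's relative entropy method [14]. Transport-entropy control of conditional expectations also appears in the uniqueness proof of [2]. Put
$$m_i=M_i/\lambda_i,\quad\alpha_i=m_i-r_ix_i,\quad\beta_i=N_i-r_iy_i,\quad D_i=\lambda_i\|\alpha_i\|^2+\lambda_i^{-1}\|\beta_i\|^2.$$
Let $j_i=\mathbb E[x_iy_i]$ and $e_i=r_i-j_i$. By (4),
$$\dot j_i=\lambda_i\|y_i-m_i\|^2+\lambda_i^{-1}\|x_i-N_i\|^2=\kappa_i(1-2r_ij_i+r_i^2)-D_i.\tag{11}$$
Hence $\dot e_i=-2\kappa_ir_ie_i+D_i$, and $0\le e_i\le\int_0^tD_i$.

Let $\zeta=-\nabla\log(1+\epsilon g)(y)=O(\epsilon)$. Integration by parts gives $\mathbb E[y_i\zeta_i]=0$, so
$$\mathcal E'=\sum_i\big(\kappa_ij_i+\lambda_i^{-1}\mathbb E[\beta_i\zeta_i]\big).$$
Define
$$\mathcal H=\mathcal E+H(\eta_\epsilon|\gamma_2)+\sum_i\Big(\tfrac12\log(1-r_i^2)+\frac{r_ie_i}{1-r_i^2}\Big).$$
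Differentiation gives
$$\dot{\mathcal H}=\sum_i\Big(\frac{r_iD_i}{1-r_i^2}+\lambda_i^{-1}\mathbb E[\beta_i\zeta_i]\Big).\tag{12}$$

Let $\mathcal N_x=\bigotimes_i\mathcal N(r_ix_i,1-r_i^2)$. Expanding its density and using property 3 shows that
$$\mathbb E\,H\big(\operatorname{Law}(y|\mathcal F)\,\big|\,\mathcal N_x\big)\le\mathcal H,\qquad\mathbb E\,H\big(\operatorname{Law}(x|\mathcal G)\,\big|\,\mathcal N_y\big)\le\mathcal H.$$
Let $w$ and $\tilde w$ be the $W_2$ distances within these two pairs of measures. Since $r\le\varrho$, a rescaling of (F3) gives
$$\sum_i\frac{\|\alpha_i\|^2}{1-r_i^2}\le2\mathcal H,\qquad\sum_i\frac{\|\beta_i\|^2}{1-r_i^2}\le2\mathcal H,\qquad\|w\|^2,\|\tilde w\|^2\le2(1-r^2)\mathcal H.$$
Now use $\tau\le2$ and $1-r^2\le4e^{-4t}$ in (12):
$$\dot{\mathcal H}\le6\mathcal H+Ce^{-2t}(\epsilon^2+\mathcal H).$$
As $\mathcal H(0)\le C\epsilon^2$, we get $\mathcal H\le C\epsilon^2e^{6t}$. Consequently,
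$$\|w\|^2+\|\tilde w\|^2+e_i\le C\epsilon^2e^{2t},\qquad1-j_i(t_*)\le C\epsilon^{4/3}.\tag{13}$$

**Step 2: closing the moment equations.** For a quadratic polynomial $\psi$, put $\mathsf P\psi(x)=\int\psi(x,\cdot)\,d\mathcal N_x$. Conditioning on $\mathcal F$ gives
$$\mathbb E[\psi\,(y_i-m_i)]=\mathbb E\big[(\psi-\mathsf P\psi)(y_i-r_ix_i)\big]-\mathbb E\big[\alpha_i(\mathbb E[\psi|\mathcal F]-\mathsf P\psi)\big].$$
Let $\Gamma=1+|x|+\mathbb E[|y|^2|\mathcal F]^{1/2}$, whose moments are uniformly bounded. An optimal coupling of the two conditional laws shows that
$$|\alpha_i|\le w\le C\Gamma,\qquad|\mathbb E[\psi|\mathcal F]-\mathsf P\psi|\le Cw\Gamma.$$
The last term of the identity is therefore at most $C\,\mathbb E[w^{7/4}\Gamma^{5/4}]\le C\|w\|^{7/4}$, by Hölder's inequality.

The same holds with $x$ and $y$ exchanged, for $\tilde{\mathsf P}\psi(y)=\int\psi(\cdot,y)\,d\mathcal N_y$. Thus, for cubic $\phi$ and up to an error $O((\epsilon^2e^{2t})^{7/8})$,
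$$\tfrac d{dt}\mathbb E\phi=\sum_i\mathbb E\Big[\lambda_i(y_i-r_ix_i)(\mathrm{Id}-\mathsf P)\partial_{x_i}\phi+\lambda_i^{-1}(x_i-r_iy_i)(\mathrm{Id}-\tilde{\mathsf P})\partial_{y_i}\phi\Big].$$
Apply this to the four monomials defining $z$. The means vanish, $\mathbb E[x_1^2x_2]=0$ and $\mathbb E[y_1^2y_2]=\epsilon$, so the result is (10). The integral of the error over $[0,t_*]$ is $O(\epsilon^{7/6})$. Since $z(0)=0$, Lemma 4.2 gives
$$z(t_*)=\epsilon\bar z(t_*)+O(\epsilon^{7/6})=\epsilon\ell+o(\epsilon).$$

**Step 3: later times.** Let $\phi$ be one of the four monomials, and let $\phi_R$ be its smooth cutoff at radius $R\ge1$. Then $|\nabla^2\phi_R|\le CR$. The tenth moments of the marginals give $\mathbb E|\phi-\phi_R|\le CR^{-7}$.

By property 1, we may subtract $\nabla_x\phi_R(x,m)$ and $\nabla_y\phi_R(N,y)$ from the two gradients in (4). Together with (11), this gives
$$\big|\tfrac d{dt}\mathbb E\phi_R\big|\le CR\big(\|y-m\|^2+\|x-N\|^2\big)\le CR\,\tfrac d{dt}(j_1+j_2).$$
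Since $j_i\le1$, (13) yields $|z(t)-z(t_*)|\le C(R\epsilon^{4/3}+R^{-7})$ for all $t\ge t_*$. Take $R=\epsilon^{-1/6}$. $\square$

*Proof of Theorem 4.1.* We improve the coupling by a measure-preserving flow, as in [15]. The field $b(x)=(x_1x_2,1-x_1^2)$ satisfies $\nabla\cdot(b\gamma_2)=0$ and $x\cdot b=x_2$. Its flow $\Psi_s$ is therefore global and preserves $\gamma_2$. Taylor's formula gives
$$\|\Psi_s(X)-X-sb(X)\|\le\tfrac12s^2\|(Db)b\|_{L^2(\gamma_2)}.$$
Compare $(X,Y)$ with the coupling $(\Psi_s(X),Y)$ and optimize over $s$. For a numerical constant $c_0>0$,
$$\mathcal C(p_t)-\mathcal C^{\rm opt}\ge c_0\big(\mathbb E[Y\cdot b(X)]\big)^2=c_0(z_2-\tau z_1)^2.$$
By Lemma 4.3, $z_2-\tau z_1=\epsilon\Delta(\tau)+o(\epsilon)$ for $t\ge t_*$, where
$$\Delta(\tau)=\ell_2-\tau\ell_1=\tfrac12-(\tau+\tfrac12)\ell_1.$$
By Lemma 4.2, $\Delta$ is analytic near $[1,\infty)$ and tends to $\frac12$ as $\tau\to\infty$. Its zero set $F$ in $[1,2]$ is thus finite. For $\tau\notin F$ the theorem follows at times $t\ge t_*$, and Proposition 2.3 covers earlier times. $\square$

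If the source may be anisotropic, even equal covariances do not give a constant-factor guarantee on the cost.

**Corollary 4.4.** *There is $c>0$ such that, for every $\delta\in(0,1]$, there are regular strongly log-concave measures $\mu,\nu$ on $\mathbb R^2$ with common covariance $\operatorname{diag}(1,\delta^2)$ and diagonal optimal cross-correlation for which*
$$\mathcal C^{\rm opt}\le2\delta^2,\qquad\mathcal C(p_t)\ge c$$
*for every entropy solution and all $t\ge0$.*

*Proof.* Take $g=g_1(y_1)g_2(y_2)$, with $g_1$ even, $g_2$ odd and $\int g_1d\gamma_1=0$, normalized as above. For $\tau=1$, system (10) preserves the relations $z_1=z_2$ and $z_3=z_4$. Hence $\ell_2=1/3$. Fix $\epsilon$ small enough that $\eta_\epsilon$ is strongly log-concave and $z_2\ge\epsilon/4$ for $t\ge t_*$. At those times,
$$\|y_1-x_1\|\ge\mathbb E[(y_1-x_1)x_1x_2]=z_2\ge\epsilon/4.$$

Let $\mu,\nu$ be the images of $\gamma_2,\eta_\epsilon$ under $\operatorname{diag}(1,\delta)$. By linear invariance and Proposition 2.3, every entropy solution has $\mathcal C(p_t)\ge\epsilon^2/32$. The first coordinates of $\mu$ and $\nu$ have the same law, and any coupling with $X_1=Y_1$ costs at most $2\delta^2$. Both measures are invariant under reflection of the first coordinate. So is the unique optimal coupling, whose cross-correlation is therefore diagonal. $\square$

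## 5. Discussion

### 5.1 Concluding Remarks

For $\epsilon=0$, Step 1 of Lemma 4.3 gives $\mathcal H\equiv0$. The Gaussian solution of [1] is then the only entropy solution, and it converges to the optimal coupling. The failure in Theorem 4.1 thus comes from perturbing the target, not from enlarging the class of solutions. No criterion based only on first and second moments, smoothness and log-concavity can extend the Gaussian theorem to these nearby targets.

The targets of Theorem 4.1 satisfy (F6), so for them the long-time and small-noise limits of (2) do not commute. Letting $t\to\infty$ and then $\varepsilon\to0$ gives the optimal coupling [2, §1.1]. In the opposite order, Proposition 2.2(b) and Theorem 4.1 show that an excess cost of at least $c\epsilon^2$ remains.

### 5.2 Limitations

Our results concern the mean-field dynamics. They do not cover the particle scheme of [1], or weak solutions that violate the entropy inequality. We do not prove uniqueness for non-Gaussian marginals, and none of the lower bounds requires it. The dimension in Theorem 2.4 and the exceptional set in Theorem 4.1 are not explicit. Theorem 2.4 bounds the error in the map. We leave open whether the ratio of the final cost to the optimal cost can be unbounded for a standard normal source.

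### 5.3 Broader Context

Optimal maps approach the triangular Knothe–Rosenblatt map when the weights of the coordinates are widely separated [16]. Theorem 2.4 exhibits a regime in which OCD already treats one coordinate first, while the optimal map does not. The same comparison may be useful for other dynamics that build a coupling by gradually increasing mutual information.
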